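# Sharp rates for nonparametric regression on analytic curves sampled at random points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hölder regression on a random curve which is analytic and bounded on a fixed domain, and whose law gives mass at least $ah^d$ to balls of radius $h$ centered in its support. All curves are recorded without noise on a common grid of $p$ points, which may be random. For every $p>d$, we show that minus the logarithm of the pointwise minimax risk has order $p^2\log(1+p^{-2}\log n)$. We find the exact constant when $1\ll p\ll\sqrt{\log n}$. The exponent of the rate for fully observed curves is retained if and only if $p/\sqrt{\log n}\to\infty$, and the usual kernel and nearest neighbor estimators then attain it. A nonrandom grid needs order $\log n$ points for any polynomial rate. For the integrated risk, $\sqrt{\log n}$ is the threshold for polynomial rates.

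## 1. Introduction

Functional data are modelled as curves but stored as finitely many values. Most of the theory of nonparametric functional regression assumes that whole trajectories are available [6]. Its rates are typically slower than every power of the sample size $n$ [15]. They become polynomial when the law of the curve has finite intrinsic dimension, as for the fractal-type processes of [6] or the manifold model of [14].

Forzani, Fraiman and Llop [7] asked when an estimator built from $p$ values per curve inherits the consistency and the rate of the ideal estimator. Their sufficient conditions require the discrete distance to approximate the true one. In their discretization examples the tolerance is at least of order $1/p$, so a polynomial rate is transferred only when $p$ is a power of $n$. Lin and Yao [14], who allow noise and finite smoothness, also take $p$ polynomial in $n$. Sharp sampling thresholds are known for linear problems such as mean estimation [4].

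Another line of work concerns identification. Finitely many generic evaluations distinguish the members of a finite-dimensional family of analytic functions; see Friz and Robinson [8], Kukavica and Robinson [12], Sontag [16], and recently [1]. These uniqueness results do not give regression rates. For generic *linear projections*, the inverse map is known to be Hölder [10]. In particular, Barański, Gutman and Śpiewak [2] obtain every pointwise exponent below $1-d/p$ from $p$ measurements of a set of box dimension $d$. Point evaluations are a much smaller family of measurements, and we shall see that they behave differently.

This leads to the following question.

- For curves of intrinsic dimension $d$, what is the best regression rate available from $p$ points per curve, and how many points preserve the rate of the full model?

We answer it for analytic curves and pointwise risk. A fixed number $p>d$ of random points gives a power of $\log n$. The full exponent is recovered exactly when $p\gg\sqrt{\log n}$. Such grids can be far too coarse to reconstruct an arbitrary analytic curve to the required precision, so the proof cannot rest on approximating the distance.

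The upper bound uses a different mechanism. If a member of a low-dimensional family is very close to a given curve at random points, then many of its derivatives are also close there. The lower bound shows, through Abel–Goncharov polynomials, that our count of these derivatives is optimal.

Section 2 gives the model and the full-curve benchmark. Section 3 states the results, and Section 4 applies them to three common pseudometrics. The proofs are in Appendices A and B.

## 2. Rates for fully observed curves

Let $\Omega\subset\mathbb C$ be a bounded, simply connected domain which contains $[0,1]$ and is symmetric about the real axis. Let $\mathcal A$ be the set of holomorphic functions on $\Omega$ which are bounded by $1$ and real on $[0,1]$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\mathcal B(y,h)$ for its closed balls.

The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, where
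$$Y=\eta(X)+e,\qquad \mathbb E(e\mid X)=0,\qquad \operatorname{var}(e\mid X)\le\sigma^2 .$$
Fix $d,\sigma>0$ and $a,\beta\in(0,1]$. Let $\mathcal P$ be the class of such laws for which:

- **F1)** the law $\mu$ of $X$ satisfies $\mu(\mathcal A)=1$;
- **F2)** $\mu(\mathcal B(y,h))\ge ah^d$ for all $y\in\operatorname{supp}\mu$ and $0<h\le1$;
- **F3)** $|\eta(x)|\le1$ and $|\eta(x)-\eta(y)|\le\|x-y\|^\beta$ for $x,y\in\operatorname{supp}\mu$.

**Remark 1.** Neither $\mu$ nor its support is known, and no manifold structure is assumed. Condition F2 holds, for some $a$, when $X$ is a Lipschitz function of a parameter whose density on $[0,1]^d$ is bounded below. It also holds, with $d=1/2$, for $X=\sum_{k\ge1}\pm4^{-k}x_k$, where $x_k\in\mathcal A$ and the signs are independent and fair.

When the curves are fully observed, the minimax mean square error at a curve of the support has the classical order
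$$n^{-2\beta/(2\beta+d)}.\tag{1}$$
The upper bound is the usual balance of $h^{2\beta}$ and $(nh^d)^{-1}$; see [6, 11]. For the lower bound, put masses $h^d$ and $1-h^d$ on the constant curves $0$ and $h$, with $h=cn^{-1/(2\beta+d)}$. Set $\eta(h)=0$, and test $\eta(0)=0$ against $\eta(0)=h^\beta$ under Gaussian errors [17].

## 3. Rates for discretely sampled curves

Let $T=(t_1,\dots,t_p)\in[0,1]^p$ be a random grid, independent of the data, and write $x(T)=(x(t_1),\dots,x(t_p))$. An estimator of $\eta(x)$ may use only $T$, $x(T)$ and the pairs $(X_i(T),Y_i)$. Define
$$M(n,p)=\inf_{\text{law of }T}\ \inf_{\widehat\eta}\ \sup_{\mathcal P}\ \sup_{x\in\operatorname{supp}\mu}\mathbb E\big(\widehat\eta(x(T))-\eta(x)\big)^2 .$$
The expectation includes the grid. This risk is nonincreasing in $p$.

Let $g$ be the Green function of $\Omega$, normalized by $g(s,t)=-\log|s-t|+O(1)$. Put
$$\gamma=\sup_\nu\ \inf_{s\in[0,1]}\int\sqrt{g(s,t)}\,\nu(dt),$$
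where $\nu$ ranges over the probability measures on $[0,1]$. This constant is positive, and averaging over $s$ shows that it is finite.

**Theorem 1.** *For the class defined by F1–F3, the following hold.*

*(a) If $p\le d$, then $\inf_nM(n,p)>0$.*

*(b) There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $p>d$,*
$$c\,p^2\log\Big(1+\frac{\log n}{p^2}\Big)\le\log\frac1{M(n,p)}\le C\,p^2\log\Big(1+\frac{\log n}{p^2}\Big).$$

*(c) If $p\to\infty$ and $p^2/\log n\to0$, then*
$$\log\frac1{M(n,p)}=\Big(\frac{2\beta\gamma^2}{d}+o(1)\Big)\,p^2\log\frac{\log n}{p^2}.$$

*(d) $M(n,p_n)=n^{-2\beta/(2\beta+d)+o(1)}$ if and only if $p_n/\sqrt{\log n}\to\infty$.*

**Remark 2.** For fixed $p>d$, the risk lies between $(\log n)^{-Cp^2}$ and $(\log n)^{-cp^2}$ for large $n$. When $p\asymp\sqrt{\log n}$, it is polynomial in $n$, with an exponent strictly worse than in (1).

The upper bounds are attained by the estimators studied in [7]:
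$$\widehat\eta_{n,p}(x)=\frac{\sum_iK(\operatorname{dist}_p(x,X_i)/h)\,Y_i}{\sum_iK(\operatorname{dist}_p(x,X_i)/h)},\qquad 0/0=0.\tag{2}$$
For the kernel estimator, $h$ is nonrandom. For the $k$-NN with kernel estimator, $h$ is the distance from $x$ to its $k$th nearest neighbor. We use these assumptions.

- **K1)** $c_1\mathbb I_{[0,1]}\le K\le c_2\mathbb I_{[0,1]}$, with $c_1,c_2>0$.
- **H1)** The grid is jittered: $t_j=\psi((j-1+U_j/2)/p)$. Here the $U_j$ are independent and uniform on $[0,1]$, and $\psi$ is a fixed increasing bi-Lipschitz bijection of $[0,1]$, for example the identity.
- **H2)** The pseudometric $\operatorname{dist}_p$ depends only on $T$ and the sampled values. For a nonrandom sequence $1\le A_n=n^{o(1)}$,
$$A_n^{-1}\max_j|x(t_j)-y(t_j)|\le\operatorname{dist}_p(x,y)\le A_n\max_j|x(t_j)-y(t_j)|.$$

**Theorem 2.** *Assume K1, H1 and H2. In (2), use the bandwidth $h_n=n^{-1/(2\beta+d)}/A_n$, or use $k_n=\lfloor n^{2\beta/(2\beta+d)}(A_n\log n)^{-2d}\rfloor$ neighbors. Let $\widehat M$ be the maximal pointwise risk of this estimator over $\mathcal P$.*

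*(a) For some $c>0$, all large $n$ and all $p>d$, $\widehat M\le\exp\{-cp^2\log(1+p^{-2}\log n)\}$.*

*(b) For every $\varepsilon>0$ there is a choice of $\psi$ such that, if $p\to\infty$ and $p^2/\log n\to0$, then eventually*
$$\widehat M\le\exp\{-(2\beta\gamma^2/d-\varepsilon)\,p^2\log(p^{-2}\log n)\}.$$

*(c) If $p^2/\log n\to\infty$, then $\widehat M\le n^{-2\beta/(2\beta+d)+o(1)}$.*

The risk in [7] is integrated over a new curve. Define $M^{\rm int}$ like $M$, with an independent copy of $X$ in place of the supremum over $x$. Since $M^{\rm int}\le M$, all the upper bounds apply to it.

**Theorem 3.** *For the class defined by F1–F3, there is $C>0$ with the following properties.*

*(a) For large $n$ and $p\le\log n$, $M^{\rm int}(n,p)\ge\exp(-Cp\sqrt{\log n})$. Consequently, $M^{\rm int}(n,p_n)=O(n^{-c})$ for some $c>0$ if and only if $\liminf p_n/\sqrt{\log n}>0$.*

*(b) On any nonrandom grid, every estimator has maximal integrated risk, and hence maximal pointwise risk, at least $e^{-Cp}$.*

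**Remark 3.** We do not determine the order of $\log M^{\rm int}$ below the threshold, or the exact exponent when $p\asymp\sqrt{\log n}$. The lower bounds concern the whole class $\mathcal P$. A particular law may need fewer points.

## 4. Particular cases

Assume H1. In each case below, $p=\lceil(\log n)^{2/3}\rceil$ points, for instance, give the exponent in (1).

### 4.1. Discretization

Let $\operatorname{dist}_p(x,y)^2=p^{-1}\sum_j|x(t_j)-y(t_j)|^2$. Then H2 holds with $A_n=\sqrt p$, provided $p=n^{o(1)}$. The maximum distance on the grid satisfies H2 for every $p$.

### 4.2. Spline interpolation

Let $\operatorname{dist}_p$ be the $L^2$ distance between the piecewise linear interpolants, extended as constants outside $[t_1,t_p]$. The spacings are at least $c/p$. Hence H2 holds with $A_n=C\sqrt p$, provided $p=n^{o(1)}$.

### 4.3. Polynomial expansions

Let $\operatorname{dist}_p$ be the $L^2$ distance between the interpolating polynomials of degree less than $p$. By (6) below, the Lagrange basis is bounded by $C^p$. Together with the second inequality in (3), this gives H2 with $A_n=C^p$, provided $p=o(\log n)$.

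## Appendix A. Proofs of auxiliary results

Throughout, $n$ is large and
$$\ell=\log n,\qquad R=\ell/(2\beta+d),\qquad\Lambda=\log(\ell/p^2).$$
The constants $c,C$ may depend on the class, on $K$ and $\psi$, and on parameters that have been fixed. They do not depend on $n,p,\mu$ or $x$.

The Riemann map of $\Omega$ onto the unit disc $\mathbb D$ which fixes $0$ with positive derivative takes $[0,1]$ diffeomorphically onto $I=[0,b]$, with $b<1$. We work in this coordinate. Thus $\Omega=\mathbb D$, the map $\psi$ is onto $I$, and $\|\cdot\|$ is the $L^2$ norm for a probability density on $I$ which is bounded above and below. Also
$$g(s,t)=\log\Big|\frac{1-st}{s-t}\Big|\ge g_0>0\qquad(s,t\in I).$$

Write $\|\cdot\|_\infty$ for the supremum on $I$. For polynomials of degree at most $N$, where $N\ge1$, the inequalities of Markov, Nikolskii and Bernstein [3] give
$$\|Q'\|_\infty\le CN^2\|Q\|_\infty,\qquad\|Q\|_\infty\le CN\|Q\|,\qquad\sup_{\mathbb D}|Q|\le C^N\|Q\|.\tag{3}$$
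By the Remez inequality [3], the set $\{t\in I:|Q(t)|\ge e^{-\varepsilon N}\|Q\|_\infty\}$ has measure at least $c(\varepsilon)>0$.

### A.1. Stability of random sampling

Fix $\mu$ satisfying F1 and F2, and fix $x\in\operatorname{supp}\mu$. Put
$$\mathcal F=\{(y-x)/2:y\in\operatorname{supp}\mu\}\subset\mathcal A,\qquad\lambda=R^{-2},\qquad\|f\|_*=\sup_{\operatorname{dist}(z,I)\le\lambda}|f(z)|.$$

**Lemma 1.** *Every holomorphic $f$ bounded by $2$ on $\mathbb D$ satisfies*
$$\|f\|_*\le CR(\|f\|+e^{-2R}).\tag{4}$$
*For $0\le v\le R$, there is a set $\mathcal N_v$ of at most $CR^de^{dv}$ polynomials, of degree at most $N=\lceil C_0R\rceil$, which approximates every member of $\mathcal F$ within $e^{-v}$ in $\|\cdot\|_*$.*

*Proof.* For large $C_0$, the Taylor polynomial of $f$ of degree $N$ is within $e^{-2R}$ of $f$ in $\|\cdot\|_*$. For polynomials of this degree, Taylor's formula and (3) give
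$$\|Q\|_*\le e^{C\lambda N^2}\|Q\|_\infty\le CR\|Q\|.$$
This proves (4). By F2, the support is covered by $Ch^{-d}$ balls of radius $h$ centered in it. Take $h=e^{-v}/(C'R)$, with $C'$ large, and use the Taylor polynomials of the corresponding members of $\mathcal F$. ∎

In the next two lemmas we assume only that, for a fixed $c_0\in(0,1]$,
$$p\le\ell,\qquad|t_i-t_j|\ge c_0|i-j|/p,\qquad\text{the }t_j\text{ are independent with densities at most }\ell^2.\tag{5}$$
Since $(j-1)!\,(p-j)!\ge2^{1-p}(p-1)!$, we have
$$\prod_{i\ne j}\frac{c_0|i-j|}{2p}\ge e^{-Cp}.\tag{6}$$

Put $\alpha_k(f,t)=\lambda^k|f^{(k)}(t)|/k!$. By Cauchy's estimate, $\alpha_k(f,t)\le\|f\|_*$. Define the approximate order of vanishing by
$$\operatorname{ord}(f,t,v)=\min\{k\ge0:\alpha_k(f,t)>e^{-v}\},\qquad\min\emptyset=\infty.$$
The next lemma is the main step of the upper bound. The qualitative idea of locating a multiple zero through a derivative is used in [8, 12]. We need to quantify it at many scales at once.

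**Lemma 2.** *Fix $q>1$ and $d'>dq/(q-1)$, and put $v_i=Rq^{-i}$. There are $c,C_1>0$ such that the following holds whenever $B\ge1$ and $v_B\ge C_1p\log R$. With probability at least $1-e^{-cv_B}$, every $f\in\mathcal F$ with $\max_j|f(t_j)|\le e^{-R}$ satisfies*
$$\sum_{j=1}^p\frac{B}{\operatorname{ord}(f,t_j,v_B)+B}\le d'.$$

*Proof.* For a polynomial $Q$ of degree at most $N$, let $W_Q(t)=1+\sum_z|t-z|^{-1}$. The sum runs, with multiplicity, over the complex zeros of all those $Q^{(k)}$, $k\ge0$, which are not identically zero. It has at most $N^2$ terms. Away from these zeros, logarithmic differentiation gives
$$\alpha_k(Q,t)\le W_Q(t)\,\alpha_{k-1}(Q,t)\qquad(k\ge1).\tag{7}$$

Choose $d''\in(d,d'(1-1/q))$ and $\theta\in(d/d'',1)$. By (5), $\mathbb EW_Q(t_j)^\theta\le R^C$. Independence and Markov's inequality give
$$\mathbb P\Big(\sum_j\log W_Q(t_j)>d''v\Big)\le R^{Cp}e^{-\theta d''v}.$$
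Take a union bound over $0\le i<B$ and $Q\in\mathcal N_{v_i}$, noting that $B\le C\log R$. For large $C_1$, with probability at least $1-e^{-cv_B}$, all these pairs satisfy
$$\sum_j\log(6W_Q(t_j))\le d''v_i+p\log6\le d'(v_i-v_{i+1}).\tag{8}$$

Work on this event. Fix $f$ as in the statement and write $k_{ij}=\operatorname{ord}(f,t_j,v_i)$. Then $1\le k_{0j}\le\dots\le k_{Bj}$. Indices with $k_{Bj}=\infty$ contribute nothing to the claimed sum, so we discard them.

Fix $i<B$ and choose $Q\in\mathcal N_{v_i}$ with $\|f-Q\|_*\le e^{-v_i}$. Put $\tilde\alpha_k=\alpha_k(f,t_j)+e^{-v_i}$. By (7),
$$\tilde\alpha_k\le\alpha_k(Q,t_j)+2e^{-v_i}\le3W_Q(t_j)\,\tilde\alpha_{k-1}.$$
At the index $k_{ij}-1$, this sequence is at most $2e^{-v_i}$. At the index $k_{i+1,j}$, it exceeds $e^{-v_{i+1}}$. Hence
$$v_i-v_{i+1}\le(k_{i+1,j}-k_{ij}+1)\log(6W_Q(t_j)).$$
With (8), this yields $\sum_j(k_{i+1,j}-k_{ij}+1)^{-1}\le d'$. Now sum over $i$ and use the Cauchy–Schwarz bound
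$$\sum_{i<B}(k_{i+1,j}-k_{ij}+1)^{-1}\ge\frac{B^2}{k_{Bj}+B}.\qquad∎$$

**Lemma 3.** *Let $f\in\mathcal A$ and $m\ge1$, and let $m_j$ be integers with $0\le m_j\le\min\{m,\operatorname{ord}(f,t_j,v)\}$. Then, for $s\in I$,*
$$|f(s)|\le\exp\Big(-\sum_jm_jg(s,t_j)\Big)+2\xi,\qquad\xi=e^{-v+Cm(p+\log R)}.$$

*Proof.* Let $\Pi(z)=\prod_j(z-t_j)^{m_j}$. Let $S_j$ be the Taylor polynomial of $f$ at $t_j$ of degree less than $m_j$. For $|z|=1$, the Hermite interpolant of $f$ with these multiplicities is
$$H(z)=\frac{\Pi(z)}{2\pi i}\sum_j\oint_{|\zeta-t_j|=\lambda}\frac{S_j(\zeta)}{\Pi(\zeta)(z-\zeta)}\,d\zeta.$$
For large $n$, $\lambda\le c_0/(2p)$. On the $j$th circle, $|S_j|\le me^{-v}$, and $|\Pi|\ge\lambda^me^{-Cpm}$ by (6). On the unit circle, $|\Pi|\le2^{pm}$. Therefore $\sup_{\mathbb D}|H|\le\xi$.

The function $f-H$ is bounded by $1+\xi$ and vanishes to order at least $m_j$ at $t_j$. Dividing by the corresponding Blaschke product and applying the maximum principle, we get
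$$|f(s)-H(s)|\le(1+\xi)\exp\Big(-\sum_jm_jg(s,t_j)\Big).\qquad∎$$

Above the threshold we use a sampling inequality whose failure probability is exponentially small in $p^2$.

**Lemma 4.** *Assume H1 and fix $\varepsilon>0$. For $p\ge p_0(\varepsilon)$, every $N\ge1$ and every nonzero polynomial $Q$ of degree at most $N$,*
$$\mathbb P\big(\max_j|Q(t_j)|\le e^{-\varepsilon N}\|Q\|_\infty\big)\le e^{-c(\varepsilon)p^2}.$$

*Proof.* Assume $\|Q\|_\infty=1$. The cells $I_j=\psi([(j-1)/p,j/p])$ have length of order $1/p$. By the Remez inequality, at least $cp$ of them contain a point $s_j$ with $|Q(s_j)|\ge e^{-\varepsilon N/2}$.

Call a zero of $Q$ near $I_j$ if it lies within $1/p$ of $I_j$. Let $n_j$ be the number of near zeros. Let $F_j$ be the sum of $(p\operatorname{dist}(z,I_j))^{-1}$ over the other zeros. Then $\sum n_j\le CN$ and $\sum F_j\le CN\log p$. So at least $cp/2$ of the selected cells satisfy $n_j\le CN/p$ and $F_j\le CN(\log p)/p$.

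For such a cell, $t\in I_j$ and large $p$,
$$\frac{|Q(s_j)|}{|Q(t)|}\le\prod_z\Big(1+\frac C{p|t-z|}\Big)\le e^{\varepsilon N/4}Z_j(t),$$
where $Z_j$ is the product over the near zeros. Thus $|Q(t_j)|\le e^{-\varepsilon N}$ forces $Z_j(t_j)\ge e^{\varepsilon N/4}$, which is impossible if $n_j=0$.

If $n_j\ge1$, Hölder's inequality gives $\mathbb EZ_j(t_j)^{1/(2n_j)}\le C$, because $t_j$ has density at most $Cp$ on $I_j$. The event then has probability at most $Ce^{-\varepsilon N/(8n_j)}\le e^{-cp}$. Multiplying over the cells proves the lemma. ∎

### A.2. Small families of curves that vanish on every grid

**Lemma 5.** *Fix $\varepsilon>0$. For every $T\in I^p$ there is $s\in I$ such that*
$$\min_j|s-t_j|\ge(2p)^{-C},\qquad\sum_j\sqrt{g(s,t_j)}\le(\gamma+\varepsilon)p+C.$$

*Proof.* For bounded $p$, take any point at distance at least $b/(2p)$ from the grid.

For large $p$, apply the definition of $\gamma$ to the empirical measure of $T$. This gives $s_0$ with $\sum_j\sqrt{g(s_0,t_j)}\le\gamma p$. Fix a large $k$. By comparing lengths, there is $s\in I$ with $|s-s_0|\le p^{-k-1}$ and $\min_j|s-t_j|\ge p^{-k-3}$.

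If $|t_j-s_0|\ge p^{-k}$, then $g(s,t_j)\le g(s_0,t_j)+C/p$. Otherwise, $g(s,t_j)\le(k+3)\log p$ and $g(s_0,t_j)\ge k\log p-C$. In both cases $g(s,t_j)\le(1+4/k)g(s_0,t_j)$ for large $p$. ∎

We use the classical Abel–Goncharov polynomials [9, 5], taking as nodes successive roundings of a single point.

**Lemma 6.** *Let $m\ge2$ and $1\le u_1\le\dots\le u_{m-1}$. Let $\delta_i$ be the largest power of $2$ not exceeding $e^{-u_i}/m$. For $t\in I$, put $\tau_i=\delta_i\lfloor t/\delta_i\rfloor$. There are real polynomials $G^t$ of degree $m$, with $G^t(t)=0$, such that:*

*(i) $|G^t(z)/(z-\tau_1)^m-1|\le1/9$ whenever $|z-\tau_1|\ge10e^{-u_1}$;*

*(ii) if $t$ and $t'$ have the same $\tau_i$, then $\sup_{\mathbb D}|G^t-G^{t'}|\le2^{m+1}e^{-(u_1+\dots+u_i)}$.*

*Proof.* Set $\tau_m=t$ and define
$$G_0=1,\qquad G_l(z)=l\int_{\tau_l}^zG_{l-1},\qquad G^t=G_m.$$
The dyadic intervals $J_i=[\tau_i,\tau_i+\delta_i)$ are nested, and $J_i$ contains $\tau_l$ for all $l\ge i$. By induction,
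$$\sup_{J_i}|G_l|\le l!\,\delta_1\cdots\delta_i\,\delta_i^{\,l-i}\qquad(l\ge i).$$
Since $G_l'=lG_{l-1}$, Taylor's formula reads
$$G_m(z)=\sum_{l=0}^m\binom mlG_l(\tau_i)(z-\tau_i)^{m-l}.$$
For $i=1$, the relative error in (i) is at most $\sum_{l\ge1}(m\delta_1/|z-\tau_1|)^l\le1/9$.

For general $i$, the terms with $l\le i$ depend only on $\tau_i$. On $\mathbb D$, the remaining terms total at most
$$2^m\prod_{l\le i}(m\delta_l)\sum_{l>i}(m\delta_i)^{l-i}\le2^me^{-(u_1+\dots+u_i)}.$$
This proves (ii). ∎

Near the threshold, one rounding is enough.

**Lemma 7.** *Let $m\ge1$, $N=pm$ and $0<\delta<1$. Suppose that $\zeta:=2p(CN^2\delta)^m\le1$, with $C$ from (3). There is a set $\mathcal Q$ of at most $(2/\delta)^p$ real polynomials of degree $N$, each with $\|Q\|_\infty=1$, with the following property. For every $T$, there are $Q\in\mathcal Q$ and a real polynomial $P_T$ of degree $N$, vanishing on $T$, such that $\|P_T-Q\|_\infty\le\zeta$.*

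*Proof.* Put $\tau_j=\delta\lfloor t_j/\delta\rfloor$. Obtain $Q$ and $P_T$ by dividing
$$\prod_j(z-\tau_j)^m\qquad\text{and}\qquad\prod_j\big[(z-\tau_j)^m-(t_j-\tau_j)^m\big]$$
by the supremum norm of the first product. By the mean value theorem and (3), removing a linear factor with a root in $I$ multiplies the supremum norm by at most $CN^2$. Expanding the second product gives
$$\|P_T-Q\|_\infty\le(1+(CN^2\delta)^m)^p-1\le\zeta.\qquad∎$$

### A.3. From vanishing families to lower bounds

Curves that vanish on the grid do not by themselves defeat every estimator, since the sample may reveal which curves lie near the target. The next result hides those curves among random decoys. Put
$$|f|_L=\max\{\|f\|,\ e^{-L}\sup_{\mathbb D}|f|\}.$$

**Proposition 1.** *Fix $d'\in(0,d)$. There are $c,L_0>0$ with the following property. Suppose that $L\ge L_0$, $D\ge2$ and*
$$V\ge L+\log(512D),\qquad\log(DV)\le cL,\qquad nD^de^{-dV-2\beta L}\le1.\tag{9}$$
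*Suppose also that $\{f_T:T\in I^p\}$ is a family of real polynomials of degree less than the integer $D$ such that:*

*(i) $f_T$ vanishes on $T$, $\sup_{\mathbb D}|f_T|\le1$ and $\|f_T\|\ge e^{-L}$;*

*(ii) for every $v\in[L,V]$, the family is a union of at most $e^{d'v}$ sets of $|\cdot|_L$-diameter at most $e^{-v}$.*

*Then $M(n,p)\ge ce^{-2\beta L}$.*

*Proof.* We construct a prior which does not depend on $T$, and bound its Bayes risk for every fixed $T$. The errors are $N(0,\sigma^2)$ and the target curve is $x=0$.

*The prior.* Let $\rho=e^{-L}/16$. Multiply each $f_T$ by a negative power of $2$ so that $\rho<\|f_T\|=|f_T|_L\le2\rho$. At most $CL$ powers occur. Let $r_i=2^{-i}\rho/8$ for $0\le i\le J$, where $J$ is the last index with $r_J\ge4De^{-V}$. By (ii), the rescaled family contains an $r_i/(4D)$-net $\mathcal G_i$ for $|\cdot|_L$, of size at most $CL(4D/r_i)^{d'}$.

In the following construction, balls are taken for $|\cdot|_L$ in the space of real polynomials of degree less than $D$. Let $\Theta=1200V^2$. The atoms of level $i$ each have mass $(200r_i)^d$, and they are:

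- the centers $4^kf$, for $f\in\mathcal G_i$ and $k\in\{0,1\}$;
- around each center, a Poisson($\Theta$) number of uniform points of the ball of radius $(1+1/D)r_i$;
- one uniform point $y_i$ of the ball of radius $r_i$ about $0$.

All random choices are independent. Add $0$ as an atom of level $J$, and put the remaining mass on one fixed center. Before this last step, the expected total mass is at most $C\Theta LD^d\rho^{d-d'}$. By (9), this is at most $1/10$ for suitable $c$ and $L_0$. On the exceptional event that the mass exceeds $1$, take $\mu=\delta_0$.

Let $\theta$ be uniform on $\{0,1\}$, and let $\eta_0=c'\rho^\beta$ with $c'$ small. Set $\eta=k\eta_0$ at each center $4^kf$ and at its Poisson points. Set $\eta=\theta\eta_0$ at $0$ and at all the $y_i$.

*The laws belong to $\mathcal P$.* Every atom has $|\cdot|_L\le9\rho$, which gives F1. The norms $\|\cdot\|$ of the three groups of atoms lie in
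$$[0,\rho/8],\qquad[3\rho/4,9\rho/4],\qquad[15\rho/4,33\rho/4].$$
Since $\eta$ is constant on each group, F3 holds.

An atom of level $i$ is within $3r_l$ of an atom of level $l$, for every $l\le i$. Hence the ball of radius $h\le200r_0$ about it has mass at least $h^d$. A larger ball contains all the atoms. This gives F2.

*The two values of $\theta$ are hard to distinguish.* Fix $T$. Let $W$ record, for every level and every value of $\eta$, the unordered list of sampled vectors of the random atoms.

Choose $f\in\mathcal G_i$ with $|f-f_T|_L\le r_i/(4D)$. Translation by $-4^kf_T$ does not change sampled vectors. It takes the Poisson ball about $4^kf$ to a ball which contains the ball of $y_i$, and whose volume is larger by a factor of at most $(1+1/D)^D\le e$. Let $\nu_i$ be the law of $y_i(T)$. It follows that, for both values of $k$, the intensity $\Gamma$ of the sampled Poisson points of level $i$ satisfies $\Gamma\ge(\Theta/e)\nu_i$.

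By the Mecke formula [13], adding an independent point of law $\nu_i$ to this process has likelihood ratio $\sum_z(d\nu_i/d\Gamma)(z)$, summed over the points of the process. This ratio has mean $1$ and variance $\int(d\nu_i/d\Gamma)\,d\nu_i\le e/\Theta$. So the addition changes the law by at most $\frac12\sqrt{e/\Theta}$ in total variation. Since $J+1\le2V$, the laws of $W$ under $\theta=0$ and $\theta=1$ are within $(J+1)\sqrt{e/\Theta}\le1/10$.

The exceptional event is determined by $W$ and has probability at most $1/10$. Off this event and given $W$, the two laws of the observations differ only in the response at the atom $0$. Their Kullback–Leibler divergence is at most
$$n(200r_J)^d\eta_0^2/(2\sigma^2)\le Cc'^2nD^de^{-dV-2\beta L}\le1/50.$$
By Pinsker's inequality, the two unconditional laws are within $3/10$. As $\eta(0)=\theta\eta_0$, Le Cam's two-point bound [17] gives a Bayes risk of at least $c\eta_0^2$. ∎

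## Appendix B. Proofs of Theorems 1, 2 and 3

### Proof of Theorem 2

Define
$$\omega=\sup\{\|f\|:f\in\mathcal F,\ \max_j|f(t_j)|\le e^{-R}\}\le1.$$
By (4), F2 and H2, for large $n$,
$$n\,\mu\{y:\operatorname{dist}_p(x,y)\le h_n\}\ge cn\big(e^{-R}/(RA_n^2)\big)^d\ge2k_n.$$
So, with probability at least $1-e^{-k_n/4}$, at least $k_n$ sample curves lie within $h_n$ of $x$ for $\operatorname{dist}_p$. On this event, either estimator has weights at most $C/k_n$, and it uses only curves with $\|X_i-x\|\le2\omega$. Off this event, its conditional risk is bounded. Hence
$$\mathbb E(\widehat\eta_{n,p}(x)-\eta(x))^2\le4\,\mathbb E\omega^{2\beta}+n^{-2\beta/(2\beta+d)+o(1)}.\tag{10}$$
It remains to bound $\omega$.

*Proof of (c).* Fix $\varepsilon\in(0,1)$. If $\omega>e^{-(1-\varepsilon)R}$, then some nonzero $Q\in\mathcal N_R$ satisfies $\max_j|Q(t_j)|\le4e^{-\varepsilon R}\|Q\|_\infty$. Lemmas 1 and 4 give
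$$\mathbb P(\omega>e^{-(1-\varepsilon)R})\le CR^de^{dR-c(\varepsilon)p^2}.\tag{11}$$
When $p^2/\ell\to\infty$, this is smaller than every negative power of $n$. Part (c) follows from (10).

*An estimate for (a) and (b).* Assume (5). Fix $\varepsilon\in(0,1/2)$, and fix $q,d'$ as in Lemma 2. Suppose that $\Lambda\ge\Lambda_0$, a large constant, and put
$$B=\lfloor(1-\varepsilon)\Lambda/\log q\rfloor,\qquad m=\lceil pB/\varepsilon\rceil.$$
Then $v_B\ge cp^2e^{\varepsilon\Lambda}$, whereas $m(p+\log R)\le Cp^2\Lambda^2$. Thus Lemma 2 applies. Its failure probability, and the term $\xi$ in Lemma 3 with $v=v_B$, are both at most $\exp(-cp^2e^{\varepsilon\Lambda})$.

Work on the event of Lemma 2, and take $f$ as in the definition of $\omega$. The integers $m_j=\min\{m,\operatorname{ord}(f,t_j,v_B)\}$ satisfy
$$\sum_j\frac B{m_j+B}\le d'+\varepsilon.$$
Let $0\le g_j\le g(s,t_j)$ be finite numbers. By Cauchy–Schwarz, $\sum_j(m_j+B)g_j\ge B(\sum_j\sqrt{g_j})^2/(d'+\varepsilon)$. Lemma 3 now gives
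$$|f(s)|\le\exp\Big\{-B\Big[\frac{(\sum_j\sqrt{g_j})^2}{d'+\varepsilon}-\sum_jg_j\Big]\Big\}+2\exp(-cp^2e^{\varepsilon\Lambda}).\tag{12}$$

*Proof of (a).* Choose $q$ large, and then $d'$ and $\varepsilon$, so that $d'+\varepsilon<\lfloor d\rfloor+1$. With $g_j=g_0$, the bracket in (12) is at least $cp^2$ for every integer $p>d$. Thus $\mathbb E\omega^{2\beta}\le C\exp(-cp^2\Lambda)$ when $\Lambda\ge\Lambda_0$.

Suppose next that $\Lambda<\Lambda_0$ and $p\le\ell$. Put $p'=\lfloor(\ell e^{-\Lambda_0})^{1/2}\rfloor$, and retain $p'$ grid points whose indices are $\lfloor p/p'\rfloor$ apart. They satisfy (5), with a constant $c_0$ depending only on $\psi$. Discarding points can only increase $\omega$, so the previous case gives $\mathbb E\omega^{2\beta}\le n^{-c}$.

For $p>\ell$, the same bound follows from (11). Since $\log(1+\ell)\le p^2\log(1+\ell/p^2)\le\ell$, part (a) follows from (10).

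*Proof of (b).* Choose $\nu$ with $\inf_s\int\sqrt{g(s,t)}\,\nu(dt)>\gamma-\varepsilon$. By monotone convergence and compactness of $I$, this remains true with $g$ replaced by $\min\{g,C_*\}$, for some finite $C_*$. The truncated kernel is continuous on $I^2$. We may therefore replace $\nu$ by a weakly close law whose density is bounded above and below.

Let $\psi$ be the quantile function of this law. For large $p$, the numbers $g_j=\min\{g(s,t_j),C_*\}$ satisfy, uniformly in $s$,
$$\sum_j\sqrt{g_j}\ge(\gamma-2\varepsilon)p,\qquad\sum_jg_j\le C_*p.$$
By (12),
$$\liminf\frac{-\log\mathbb E\omega^{2\beta}}{p^2\Lambda}\ge\frac{2\beta(1-\varepsilon)(\gamma-2\varepsilon)^2}{(d'+\varepsilon)\log q},$$
uniformly in $\mu$ and $x$. As $\varepsilon\downarrow0$, $d'\downarrow dq/(q-1)$ and then $q\downarrow1$, the right side tends to $2\beta\gamma^2/d$. The last term of (10) is negligible, because $p^2\Lambda=o(\ell)$. ∎

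### Proof of Theorem 1

The upper bounds on $M$ follow from Theorem 2, with the maximum distance on the grid. We prove the lower bounds.

*Proof of (a).* Let $U$ be a polynomial of degree less than $p$ whose coefficients are independent and uniform on $[-p2^{p+1},p2^{p+1}]$. Let $\theta$ be an independent fair bit, and put
$$X=\rho(U+\theta z^p),\qquad\eta(X)=\theta\eta_0.$$
Balls centered in the support have mass at least $\min\{1,c(h/\rho)^p\}$. Since $p\le d$, F1–F3 hold for small fixed $\rho$ and $\eta_0$.

On any grid, $z^p$ agrees with $z^p-\prod_j(z-t_j)$. This polynomial has degree less than $p$ and coefficients bounded by $2^p$. So the two conditional laws of $X(T)$ given $\theta$ share mass at least $(1-1/(4p))^p\ge3/4$. Thus $M\ge M^{\rm int}\ge c\eta_0^2$.

*Proof of (b) and (c).* If $\Lambda$ is bounded above, then $p^2\log(1+\ell/p^2)\asymp\ell$, and (1) suffices. So assume that $\Lambda\ge\Lambda_0$, a large constant. Fix $\varepsilon>0$ and $0<d_1<d'<d$. We construct a family for Proposition 1.

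Given $T$, take $s$ from Lemma 5 and put
$$g_j=g(s,t_j),\qquad w_j=\lceil\sqrt{g_j}/\varepsilon\rceil,\qquad\kappa_j=\frac{d_1w_j}{\sum_iw_i},\qquad m_j=2+\Big\lfloor\frac\Lambda{\log(1+\kappa_j)}\Big\rfloor.$$
The number $\kappa_j$ is the share of the dimension spent on the point $t_j$. We have $g_j\le C\log(2p)$ and $\kappa_j\ge c/p$. Since $1/\log(1+\kappa)\le1/\kappa+1/2$,
$$m_j\le\Lambda/\kappa_j+\Lambda\le Cp\Lambda.\tag{13}$$

Let $S=p^2\sqrt\Lambda$ and $u_{j,i}=\kappa_jS(1+\kappa_j)^{i-1}$. The partial sums $\bar u_{j,i}=u_{j,1}+\dots+u_{j,i}$ satisfy
$$u_{j,i}=\kappa_j(S+\bar u_{j,i-1}),\qquad\bar u_{j,m_j-1}\ge S(e^\Lambda-1)\ge\tfrac12\sqrt\Lambda\,\ell.\tag{14}$$
Apply Lemma 6 to $t_j$ with these parameters, obtaining $G^{t_j}$ and nodes $\tau_{j,i}$. Define
$$f_j(z)=\tfrac12G^{t_j}(z)\Big(\sum_{0\le k<\lceil\ell\rceil}(\tau_{j,1}z)^k\Big)^{m_j},\qquad f_T=\prod_{j=1}^pf_j.$$
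Then $f_T$ vanishes on $T$ and has degree less than $D=\lceil\ell^3\rceil$.

We first check condition (i). Since $u_{j,1}\ge cp\sqrt\Lambda$, for large $\Lambda_0$ we have
$$e^{-u_{j,1}}\le\tfrac1{100}\min\{|s-t_j|,1-b\}.$$
On the closed disc, the power of the geometric sum equals $(1+o(1))(1-\tau_{j,1}z)^{-m_j}$. Lemma 6(i) therefore gives $|f_j|\le1$ on the unit circle, and hence on $\mathbb D$. Moreover, $m_j|g(s,\tau_{j,1})-g_j|\le3/100$, so the same lemma gives $|f_j(s)|\ge\frac14e^{-m_jg_j}$. By (13),
$$\sum_jm_jg_j\le\frac\Lambda{d_1}\Big(\varepsilon\sum_jw_j\Big)^2+\Lambda\sum_jg_j\le\frac{(\gamma+2\varepsilon)^2}{d_1}p^2\Lambda+C\Lambda p\log(2p).$$
Recall that $\|f_T\|\ge|f_T(s)|/(CD)$ and $\log\ell=\Lambda+2\log p$. Thus (i) holds with
$$L=\frac{(\gamma+2\varepsilon)^2}{d_1}p^2\Lambda+C_1\Lambda p\log(2p).$$
Take $V=2\ell/d$. If $C_1$ and then $\Lambda_0$ are large, (9) holds too.

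We now check (ii). For $v\in[L,V]$, put $v'=v+C_2p\Lambda$. Let $i_j$ be the first index with $\bar u_{j,i_j}\ge v'$. By (14), this index exists and $u_{j,i_j}\le\kappa_j(S+v')$.

Group the grids according to the vectors $(w_j)_j$ and $(\tau_{j,i_j})_j$. Within a group, Lemma 6(ii) shows that $f_j$ varies by at most $C^{m_j}e^{-v'}$ on $\mathbb D$. All the factors are bounded by $1$. Hence, for a suitable $C_2$, the product $f_T$ varies by at most $e^{-v}$ on $\mathbb D$, and so also in $|\cdot|_L$.

There are at most $(C\log(2p))^p$ weight vectors. Given the weights, $\tau_{j,i_j}$ takes at most $3m_je^{\kappa_j(S+v')}$ values. As $\sum_j\kappa_j=d_1$, the number of groups is at most
$$\exp\{d_1v+d_1p^2\sqrt\Lambda+C\Lambda p\log(2p)\}.$$
Since $v\ge L$, this is at most $e^{d'v}$ for large $C_1$ and $\Lambda_0$.

Proposition 1 gives $M(n,p)\ge ce^{-2\beta L}$, which proves (b). For (c), let $p\to\infty$, and then let $\varepsilon\downarrow0$ and $d_1\uparrow d$.

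*Proof of (d).* Suppose that $p_n\le c_*\sqrt\ell$ along a subsequence. By monotonicity, we may take $p=\lceil c_*\sqrt\ell\,\rceil$. For $\varepsilon\in(0,1/2)$, apply Lemma 7 with
$$L=(1-\varepsilon)R,\qquad m=\lfloor c_3L/p\rfloor,\qquad\delta=e^{-dL/(3p)},$$
where $c_3$ is a small constant. For large $n$, we have $|\mathcal Q|\le e^{dL/2}$ and $\zeta\le e^{-c_4\ell}$, with $c_4>0$ independent of $\varepsilon$.

Let $f_T=C'Ne^{-L}P_T$. By (3), for large $C'$ and small $c_3$, condition (i) of Proposition 1 holds. Also $|\cdot|_L\le\|\cdot\|_\infty$ on polynomials of degree at most $N$. Grouping by $Q\in\mathcal Q$ gives (ii), with $d'=d/2$ and $V=L+c_4\ell/2$. Finally,
$$dV+2\beta L=(1-\varepsilon+dc_4/2)\,\ell.$$
So (9) holds with $D=N+1$ once we fix $\varepsilon<dc_4/2$. Along the subsequence,
$$M(n,p_n)\ge cn^{-(1-\varepsilon)2\beta/(2\beta+d)}.\qquad∎$$

### Proof of Theorem 3

*Proof of (a).* Apply Lemma 7 with $m=\lceil\sqrt\ell\,\rceil$ and $\delta=e^{-5\sqrt\ell/d}$. Put $r=n^{-2/d}$ and $J=|\mathcal Q|+1$. For large $n$, we have $\zeta\le r^2$ and $J\le e^{Cp\sqrt\ell}$.

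Let $\rho=e^{-C_1p\sqrt\ell}$, with $C_1$ large enough that $(4\rho)^d\le1/J$. Among real polynomials of degree at most $N$, consider the $\|\cdot\|_\infty$-balls of radius $\rho r$ about $0$ and about the points $\rho Q$, $Q\in\mathcal Q$. Draw $n^2$ independent uniform points from each ball, and let $\mu$ be uniform on all these points. Set $\eta=0$ on the ball about $0$, and $\eta=(c\rho/N)^\beta$ on the others.

By (3), F1 and F3 hold for large $C_1$ and small $c$. To check F2, use the atom itself when $h\le2\rho r$, the atoms of its ball when $2\rho r<h\le4\rho$, and the whole support when $h>4\rho$.

Fix $T$, and take the corresponding $Q$ and $P_T$. Translation by $-\rho P_T$ preserves sampled vectors and moves $\rho Q$ to within $\rho r^2$ of $0$. So the sampled uniform laws of the balls about $0$ and $\rho Q$ share mass at least $(1-r)^{N+1}\ge1/2$.

The training sample uses at most $n$ atoms of each ball, and the other atoms remain independent and uniform. Given the training sample, the law of the new curve therefore dominates $(1-1/n)/J$ times the sum of the uniform laws on the balls. The Bayes risk is thus at least
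$$cJ^{-1}(\rho/N)^{2\beta}\ge e^{-Cp\sqrt\ell},$$
for every $T$. The stated equivalence follows from this bound and Theorem 1(b).

*Proof of (b).* Let $f(z)=2^{-p-1/d}\prod_j(z-t_j)$. Then $f\in\mathcal A$. A monic polynomial has supremum at least $1$ on $\mathbb D$, so (3) gives $e^{-Cp}\le\|f\|\le2^{-1/d}$. Take $\mu=(\delta_0+\delta_f)/2$, $\eta(0)=0$ and $\eta(f)=\|f\|^\beta$. This law belongs to $\mathcal P$, and its two curves agree on $T$. The integrated risk is at least $\|f\|^{2\beta}/4$. ∎
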